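# Shorter Proofs of the COSAC Guarantees for Sequential Cooperative Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents act one after another and receive a single reward, each needs its own learning signal. Deshmukh, Subramanian, Addanki and Vlassis (2026) define such a signal, the Sequential Aristocrat Utility (SeqAU), and estimate it by ridge regression and sampled continuations (COSAC). They prove baseline optimality, a bias bound and a variance bound. We give self-contained proofs of all three at full strength. The substantive simplification concerns the variance theorem. Squaring one vector equation replaces its covariance, eigenvalue and operator-norm calculations, and conditioning on the continuations lets us treat the direct and indirect effects together. The resulting bound is stronger: it involves only the *mean* fitted coefficients, and it extends to the implemented algorithm, which reuses samples. The other two theorems take a few lines each, by arguments that are classical.

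## 1 Introduction

In a sequential team, an agent affects the shared reward both through its own action and through the responses of later agents. Deshmukh et al. (2026), building on Wolpert and Tumer (2001), measure the combined effect by subtracting a prefix-dependent baseline from the reward. Their analysis answers three questions: which baseline is best, how an inexact reward model distorts the credit, and how noisy the estimated credit is.

The baseline theorem is their first listed contribution, while the bias and variance bounds are the results announced in their abstract. Since none is designated the main theorem, we prove all three. We use no lemma from their paper.

**Our contributions.**

1. **Baseline optimality.** We prove the SeqAU theorem by averaging one affine function (Theorem 1). The original three-term expansion and its cross-term argument are not needed.

2. **Bias.** We obtain the bias bound by summing one scalar inequality (Theorem 2).

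3. **Variance.** We give a simpler proof of a stronger variance bound (Theorem 3). One inequality yields both the regression term and the explicit bound on the coefficients.

4. **Two consequences.** The same proof gives a sampling term whose explicit dependence on the number of downstream agents is linear (Corollary 4). It also bounds the variance under sample reuse, which the original theorem does not cover (Corollary 5).

We claim an improvement on the simplest proof known to us only for the variance theorem. Our proof of Theorem 1 is shorter than the original, but it only matches the best classical proofs that a mean minimizes squared error. Our proof of Theorem 2 condenses the original argument without changing its idea.

## 2 Background

**Regime.** Agents $1,\dots,K$ choose actions from finite sets in that order, with $a_j\sim\pi_j(\cdot\mid a_{<j})$. The joint action $a$ earns a random reward with $|R|\le R_{\max}$ and mean $f(a)$. Any context is held fixed.

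**Notation.** Fix an agent $k$, and let $m=K-k$ be the number of downstream agents. We usually fix the prefix $a_{<k}$ too and omit it. The letter $u$ denotes an action of agent $k$, and $s$ denotes a suffix $a_{>k}$. Put

$$
P_u(s)=\pi_{>k}(s\mid a_{<k},u),\qquad P=\mathbb E_{u\sim\pi_k}P_u ,
$$

where $\pi_{>k}$ is the product of the downstream policies. For a function $h$ of the joint action, write $h(u,s)=h(a_{<k},u,s)$ and define its suffix average

$$
Q_h(u)=\sum_s P_u(s)\,h(u,s).
$$

The policies define these quantities even at prefixes of probability zero. An unmarked norm is Euclidean.

**Roadmap.** Section 3 treats the baseline, Section 4 describes the estimator, and Section 5 states the error bounds. Appendix A discusses earlier work. Appendices B and C contain the proofs.

## 3 Sequential Aristocrat Utility

A baseline is a real function $b$ of the prefix, and it gives agent $k$ the utility $R-b(a_{<k})$. The suffix average of this utility is $Q_f(u)-b$. For any reference distribution $\rho(\cdot\mid a_{<k})$ on agent $k$'s actions, the criterion to be minimized is

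$$
J_k(b)=\mathbb E_{a_{<k}}\,\mathbb E_{u\sim\rho}\big[(Q_f(u)-b)^2\big],
$$

with prefixes drawn from $\pi$. All baselines are square-integrable because there are finitely many prefixes.

**Theorem 1 (Sequential Aristocrat Utility).** *Let $b^*(a_{<k})=\mathbb E_{u\sim\rho}\,Q_f(u)$, the expected reward when agent $k$ follows $\rho$ and its successors follow $\pi$. For every baseline $b$,*

$$
J_k(b)-J_k(b^*)=\mathbb E_{a_{<k}}\big[(b-b^*)^2\big].
$$

*Hence $b^*$ minimizes $J_k$, and it is the only minimizer up to a null set of prefixes.*

There is little room to shorten the proof (Appendix B). For $K=1$, the theorem says exactly that the mean of a finitely supported distribution uniquely minimizes its mean squared deviation. Every proof of the theorem therefore contains a proof of that fact.

**Counterfactual advantage.** Taking $\rho=\pi_k$ gives the credit

$$
A_k^{\mathrm{SeqAU}}=Q_f(a_k)-\mathbb E_{u\sim\pi_k}Q_f(u). \tag{1}
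$$

## 4 COSAC as an Inner Product

### 4.1 The fitted reward

Let $\psi(a)\in\{0,1\}^d$ consist of $K$ blocks, the $j$th being the one-hot encoding of $a_j$. A batch of $N$ rollouts gives a matrix $\Psi$ with rows $\psi(a^{(n)})^\top$ and a reward vector $r$. For $\lambda>0$, set

$$
S=\Psi^\top\Psi,\qquad
\hat\varphi=(\lambda I+S)^{-1}\Psi^\top r,\qquad
\hat f(a)=\psi(a)^\top\hat\varphi .
$$

Let $\hat\kappa^+$ be the smallest nonzero eigenvalue of $S/N$. Replacing $f$ by $\hat f$ in (1) defines the model advantage $A_k^{\mathrm{LS}}$.

### 4.2 Sampled continuations

Fix one rollout, with actions $a_{\le k}$. COSAC draws $L$ i.i.d. pairs of suffixes $(s_\ell,s'_\ell)$ with marginals $P_{a_k}$ and $P$. We allow any dependence within a pair.

Let $\psi_{>k}(s)$ encode a suffix in the blocks $j>k$ and vanish elsewhere. Let $w_D$ equal $e_{a_k}-\pi_k(\cdot\mid a_{<k})$ in block $k$ and vanish elsewhere. The estimator, which is the exact direct effect plus the sampled indirect effect, is

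$$
\hat A_k^{\mathrm{LS}}=W^\top\hat\varphi,\qquad
W=w_D+\frac1L\sum_{\ell=1}^L V_\ell,\qquad
V_\ell=\psi_{>k}(s_\ell)-\psi_{>k}(s'_\ell).
$$

The vector called $w_I$ by Deshmukh et al. is $\mathbb EV_1$.

Call a vector a *contrast* if its blocks $j<k$ are zero and each of its other $1+m$ blocks is a difference of two probability vectors. Every realization of $W$ is a contrast, and so is $\mathbb EW=w_D+w_I$.

## 5 Theoretical Analysis

Write $\varepsilon=\hat f-f$ and $\delta(s)=\max_{u,u'}|\varepsilon(u,s)-\varepsilon(u',s)|$.

**Theorem 2 (Advantage bias).** *At every prefix and every action $a_k$,*

$$
\big|A_k^{\mathrm{LS}}-A_k^{\mathrm{SeqAU}}\big|
\le \mathbb E_{s\sim P}\,\delta(s)
+\|\varepsilon\|_\infty\,\mathbb E_{u\sim\pi_k}\|P_{a_k}-P_u\|_1 .
$$

Bounding the last average by $\max_{u,u'}\|P_u-P_{u'}\|_1$ gives the original statement.

From here on, all expectations, variances and independence statements are conditional on $\Psi$, and the sampling policies are fixed given $\Psi$. Put

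$$
\Lambda=\max\{4\lambda,\;2\lambda+N\hat\kappa^+\},\qquad \bar\varphi=\mathbb E\hat\varphi .
$$

**Theorem 3 (Advantage variance).** *Suppose the rewards $r_1,\dots,r_N$ are independent and the continuations are independent of $r$. Then*

$$
\operatorname{Var}(\hat A_k^{\mathrm{LS}})
\le\frac{2(1+m)R_{\max}^2}{\Lambda}+\frac{4m^2\|\bar\varphi\|_\infty^2}{L}. \tag{2}
$$

*In addition:*

- *(a) $\operatorname{Var}(w^\top\hat\varphi)\le 2(1+m)R_{\max}^2/\Lambda$ for every fixed contrast $w$;*
- *(b) $\operatorname{Var}(W^\top\varphi)\le 4m^2\|\varphi\|_\infty^2/L$ for every fixed $\varphi\in\mathbb R^d$;*
- *(c) $\|\hat\varphi\|\le R_{\max}\sqrt{N/\Lambda}$.*

This contains every assertion of the original theorem. That theorem assumes $\|\hat\varphi\|_\infty\le B$ almost surely. Then $\|\bar\varphi\|_\infty\le B$, so (2) implies its bound

$$
\operatorname{Var}(\hat A_k^{\mathrm{LS}})
\le\frac{2(1+m)R_{\max}^2}{\lambda+N\hat\kappa^+}+\frac{4m^2B^2}{L}.
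$$

By (a), the first term bounds the variance of $\mathbb E[\hat A_k^{\mathrm{LS}}\mid\hat\varphi]=(w_D+w_I)^\top\hat\varphi$. By (b), the second bounds $\operatorname{Var}(\hat A_k^{\mathrm{LS}}\mid\hat\varphi)$. By (c) and $\Lambda\ge4\lambda$, the default choice $B=\sqrt N R_{\max}/(2\sqrt\lambda)$ is valid.

Replacing $B$ by $\|\bar\varphi\|_\infty$ removes reward noise from the sampling term. For example, if $f\equiv0$, the second term of (2) vanishes for every $L$, however noisy the rewards are.

**Corollary 4 (No coefficient bound).** *Under the assumptions of Theorem 3,*

$$
\operatorname{Var}(\hat A_k^{\mathrm{LS}})\le\frac{2R_{\max}^2}{\Lambda}\Big(1+m+\frac{mN}{L}\Big).
$$

With the default $B$, the original sampling term is $m^2NR_{\max}^2/(\lambda L)$. For $m\ge1$, the one above is smaller by a factor of at least $2m$. It is also at most $2mR_{\max}^2/(\hat\kappa^+L)$, which has no explicit factor $N$.

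Algorithm 1 of Deshmukh et al. uses a different estimator:

$$
\hat A_k^{\mathrm{re}}=\frac1L\sum_{\ell=1}^L\hat f(a_{\le k},s_\ell)-\frac1{|\mathcal V|}\sum_{a'\in\mathcal V}\hat f(a').
$$

For $k>1$, the list $\mathcal V$ holds the $L$ i.i.d. completions of $a_{<k}$ already drawn for agent $k-1$. For $k=1$, it holds the $N$ batch actions. The $s_\ell$ are fresh i.i.d. draws. Agents are updated in execution order, so every draw comes from policies that have not yet been updated. The two lists and $r$ are therefore mutually independent given $\Psi$.

**Corollary 5 (Sample reuse).** *If the rewards are independent given $\Psi$, then*

$$
\operatorname{Var}(\hat A_k^{\mathrm{re}})\le\frac{2(1+m)R_{\max}^2}{\Lambda}
+\frac{\big(m^2+(m+1)^2\big)\|\bar\varphi\|_\infty^2}{L}.
$$

## 6 Conclusion

The COSAC credit is an inner product of two independent vectors, one of which is always a contrast. Once that contrast is frozen, the credit is a weighted sum of independent rewards, and a single inequality controls the weights. This proves the variance theorem and its extension to reused samples.

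**Limitations and open directions.** As in the original paper, the variance bounds are conditional on the batch actions, and $\hat\kappa^+$ may deteriorate as the team grows. Corollary 5 does not control the conditional bias caused by using the batch as the first agent's baseline. Unconditional guarantees would require an analysis of the random design.

## References

- M. Balázs and B. Tóth. Steiner's theorem and least squares. Lecture note, University of Bristol, 2014.
- A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7):2664–2669, 2005.
- D. Bruns-Smith, O. Dukes, A. Feller and E. L. Ogburn. Augmented balancing weights as linear regression. arXiv:2304.14545, 2023.
- S. Deshmukh, J. Subramanian, R. Addanki and N. Vlassis. COSAC: Counterfactual credit assignment in sequential cooperative teams. arXiv:2604.17693, 2026.
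- S. Dragazis, Y. Chen and A. Pacchiano. Explore once, evaluate many: Multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252, 2026.
- L. A. Goodman. On the exact variance of products. *Journal of the American Statistical Association*, 55:708–713, 1960.
- L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 36(6):2126–2158, 2008.
- J. G. Kuba, M. Wen, L. Meng, S. Gu, H. Zhang, D. H. Mguni, J. Wang and Y. Yang. Settling the variance of multi-agent policy gradients. *NeurIPS*, 2021.
- L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.
- D. H. Wolpert and K. Tumer. Optimal payoff functions for members of collectives. *Advances in Complex Systems*, 4:265–279, 2001.

## Appendix A Extended related work

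**Optimal baselines.** The identity behind Theorem 1 is Steiner's theorem (see Balázs and Tóth, 2014). The observation that two squared losses differ by an affine function of the outcome comes from the theory of scoring rules and Bregman losses (Savage, 1971; Banerjee et al., 2005). For independent policies, (1) is the multi-agent advantage of Kuba et al. (2021).

**Bias.** The split in Theorem 2 is that of Deshmukh et al. (2026, Appendix F.1). The bias is a Doob martingale increment of $\varepsilon$. Bounding such increments through distances between conditional laws is standard in concentration theory (Kontorovich and Ramanan, 2008).

**Variance.** The closest work, and the only earlier proof of the variance theorem that we know, is Deshmukh et al. (2026, Appendix F.2). We keep its use of the law of total variance and its estimate for a sample mean. The other steps change as follows.

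| Step | Original proof | Present proof |
|---|---|---|
| Reward noise | Propagate a covariance matrix in the semidefinite order | Add variances of independent scalars |
| Ridge map $M$ | Compute the eigenvalues of $MM^\top$, in two cases | Square $w=\lambda x+Sx$ |
| Default $B$ | Separate operator-norm bound and scalar maximization | Reuse the same inequality |
| Evaluation weights | Separate estimates for $w_D$ and $w_I$ | One estimate for every block |
| Conditioning | On the fit, bounded almost surely | On the continuations, leaving only the mean fit |

The individual tools are familiar. Ridge predictions are written as weighted sums of outcomes in the literature on balancing weights (Bruns-Smith et al., 2023, Remark 2). Dragazis et al. (2026) also condition on an independently sampled feature mean before bounding reward noise.

The gain from reversing the conditioning can be seen in the vector form of Goodman's (1960) formula. With $C=\operatorname{Cov}(\hat\varphi)$ and $\Sigma=\operatorname{Cov}(W)$,

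$$
\operatorname{Var}(W^\top\hat\varphi)=(\mathbb EW)^\top C\,(\mathbb EW)+\operatorname{tr}(C\Sigma)+\bar\varphi^\top\Sigma\bar\varphi .
$$

The original proof groups the middle term with the last. We group it with the first, where it adds nothing to the bound because $W$ itself is a contrast. The proofs below do not use this formula.

## Appendix B Proof of Theorem 1

Fix the prefix. The function $z\mapsto(z-b)^2-(z-b^*)^2$ is affine, so its average over $z=Q_f(u)$, $u\sim\rho$, is its value at the mean $z=b^*$, namely $(b^*-b)^2$. Now average over prefixes. ∎

## Appendix C Proofs of the error bounds (Section 5)

### C.1 Proof of Theorem 2 (advantage bias)

Since (1) is linear in $f$, the bias is $\mathbb E_{u\sim\pi_k}[Q_\varepsilon(a_k)-Q_\varepsilon(u)]$. The identity $px-qy=q(x-y)+(p-q)x$ gives

$$
\big|P_{a_k}(s)\varepsilon(a_k,s)-P_u(s)\varepsilon(u,s)\big|
\le P_u(s)\,\delta(s)+\|\varepsilon\|_\infty\,|P_{a_k}(s)-P_u(s)| .
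$$

Sum over $s$ and average over $u\sim\pi_k$. ∎

### C.2 Proof of Theorem 3 (advantage variance)

*Reward weights.* Given $w\in\mathbb R^d$, solve $w=\lambda x+Sx$ and put $c=\Psi x$. Then $w^\top\hat\varphi=c^\top r$. Since $x^\top Sx=\|c\|^2$, squaring gives

$$
\|w\|^2=2\lambda\|c\|^2+\big(\|\lambda x\|^2+\|Sx\|^2\big)\ \ge\ \Lambda\|c\|^2. \tag{3}
$$

Indeed, the bracket is at least $2\lambda\,x^\top Sx$. It is also at least $N\hat\kappa^+x^\top Sx$, because the eigenvalues $t$ of the symmetric matrix $S$ satisfy $t^2\ge N\hat\kappa^+t$.

*Parts (a)–(c).* Probability vectors satisfy $\|p-q\|^2\le\|p\|^2+\|q\|^2\le2$, so a contrast has $\|w\|^2\le2(1+m)$. Part (a) now follows from (3) and

$$
\operatorname{Var}(c^\top r)=\sum_n c_n^2\operatorname{Var}(r_n)\le R_{\max}^2\|c\|^2 .
$$

Part (b) holds because $W^\top\varphi$ is a constant plus the mean of $L$ independent terms, each of absolute value at most $2m\|\varphi\|_\infty$. For (c), every unit vector $w$ satisfies $w^\top\hat\varphi\le\|c\|\,\|r\|\le R_{\max}\sqrt{N/\Lambda}$ by (3).

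*Conditioning on the continuations.* Since $W$ and $\hat\varphi$ are independent, the law of total variance gives

$$
\operatorname{Var}(W^\top\hat\varphi)=\mathbb E\big[\operatorname{Var}(W^\top\hat\varphi\mid W)\big]+\operatorname{Var}(W^\top\bar\varphi). \tag{4}
$$

Apply (a) to the first term and (b) to the second. ∎

### C.3 Proofs of the corollaries

*Corollary 4.* The vector $V_1$ has at most $2m$ nonzero entries, each equal to $\pm1$. By (c), $\|\bar\varphi\|^2\le NR_{\max}^2/\Lambda$. The second term of (4) is therefore at most

$$
\frac{\mathbb E\big[(V_1^\top\bar\varphi)^2\big]}{L}\le\frac{2mNR_{\max}^2}{\Lambda L}.
$$

Bound the first term by (a). ∎

*Corollary 5.* Write $\hat A_k^{\mathrm{re}}=W^\top\hat\varphi$, where $W$ is now the difference between the average feature vectors of the two lists. Both lists share the prefix $a_{<k}$, so $W$ is a contrast. It is independent of $r$, so (4) holds and (a) bounds its first term.

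Up to an additive constant, $W^\top\bar\varphi$ is a difference of two independent sample means. The first averages $L$ independent terms bounded in absolute value by $m\|\bar\varphi\|_\infty$. For $k>1$, the second averages $L$ independent terms bounded by $(m+1)\|\bar\varphi\|_\infty$. For $k=1$, it is constant given $\Psi$. Adding the two variances completes the proof. ∎
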